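\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\up}{^{\uparrow}}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{\textbf{Planar DAGs with a bounded number of parents have R-vines of nearly linear size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed acyclic graph (DAG) can be turned into a sparse R-vine by giving the independence copula to every vine edge that is d-separated in the DAG. We ask how few pair copulas remain in the best vine. For the square lattice DAG on $d$ nodes, truncation alone leaves order $d^{3/2}$ of them. We show that $O(d\log^2 d)$ suffice for every DAG with a bounded number of parents whose skeleton is planar or excludes any fixed minor, however many children its nodes have. If the number of children is also bounded, $O(d\log d)$ suffice, and the lattice shows that this order is optimal. A linear number suffices throughout a minor-closed class, with a fixed bound $k\ge2$ on the number of parents, exactly if the class omits a planar graph. These results do not follow from the sparsity of Cholesky factors: there are DAGs without v-structures and with fewer than $3d$ arrows for which every R-vine needs order $d^{3/2}$ pair copulas.
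\end{abstract}

\section{Introduction}

Dependence among many variables can only be estimated if most parameters are removed in advance. For Gaussian data, a DAG with at most $k$ parents per node, a $k$-DAG, leaves at most $kd$ dependence parameters. Regular vines or R-vines (Bedford and Cooke, 2002; Aas et al., 2009) also cover non-Gaussian dependence, but consist of $d(d-1)/2$ pair copulas. The usual remedy is truncation (Brechmann et al., 2012), which keeps only the first few vine trees.

M\"uller and Czado (2018) connect the two model classes. Given a DAG, they select an R-vine and assign the independence copula to each edge whose conditioned pair is d-separated by its conditioning set. Their theory concerns the truncation level, but their application points elsewhere. With $d=52$, the vine fitted from a $2$-DAG has truncation level $47$, although only $236$ of its $1326$ pair copulas differ from independence. They remark that such scattered sparsity may serve as well as truncation. We ask how much it can gain where truncation must fail, namely for the planar DAGs that arise from spatial data.

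Several related results are known. Bauer and Czado (2016) use one pair copula per arrow, but their likelihood may require high dimensional integration. Kov\'acs and Sz\'antai (2017) describe truncated vines as special junction trees. Zhu and Kurowicka (2022) attach sparse vines to strongly chordal graphs, and Tran et al.\ (2024) develop this into an equivalence. Bodlaender et al.\ (2017) study the smallest clique number of a strongly chordal supergraph. It lies between treewidth and pathwidth, up to the usual shift by one. Together these results give $O(d^{3/2})$ pair copulas for planar moral graphs, and we are not aware of a better bound. For Cholesky factors, in contrast, nested dissection achieves $O(d\log d)$ nonzero entries (George, 1973; Lipton et al., 1979), which is optimal on the lattice (Hoffman et al., 1973). However, nested dissection yields a chordal graph, which need not satisfy the proximity condition of a vine. We will see that repairing a chordal graph can cost a factor of order $\sqrt d$.

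Our goal is a form of nested dissection that does produce a vine. Each variable is conditioned on the separators above it, but only on their part inside a strip of the graph around that variable. This gives $O(d\log^2d)$ pair copulas for $k$-DAGs with planar or minor-free skeleton and fixed $k$. The main tools taken from elsewhere are the layered separators of Dujmovi\'c, Morin and Wood (2017) and the shifting of layers due to Baker (1994).

Sections~\ref{sec:vines} and~\ref{sec:graphs} collect what we need about vines and graphs. Section~\ref{sec:main} contains the main theorem, followed by sharper bounds for two special classes and by lower bounds. Section~\ref{sec:conclusion} summarizes the results and states what remains open. Logarithms are to base $2$.

\section{R-vines and their clusters}\label{sec:vines}

In an R-vine on a set $V$ of $d$ variables, each pair $\{u,v\}$ is the conditioned set of exactly one edge. We denote its conditioning set by $D(u,v)$. The singletons and the complete unions $\{u,v\}\cup D(u,v)$ are called \emph{clusters}. In particular, $V$ is a cluster. We use two standard facts, see Di{\ss}mann et al.\ (2013) and Tran et al.\ (2024).
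\begin{itemize}
\item[(V1)] Removing $u$ or $v$ from $\{u,v\}\cup D(u,v)$ leaves a cluster. Every cluster containing $u$ and $v$ contains $D(u,v)$.
\item[(V2)] Take an R-vine on $W$ and an enumeration $w_1,\dots,w_n$ of $W$ whose nonempty initial segments are clusters. Adding a new variable $v$ with the edges $v,w_i\,|\,w_1,\dots,w_{i-1}$ for $i=1,\dots,n$ gives an R-vine. Every R-vine can be built in this way, one variable at a time.
\end{itemize}
The sequence $w_1,\dots,w_n$ is the \emph{column} of $v$ in the R-vine matrix. By (V1), a cluster properly contained in $\{u,v\}\cup D(u,v)$ misses $u$ or $v$. Hence every chain of clusters can be refined to a chain with one cluster of each size.

\section{Graphical models}\label{sec:graphs}

\subsection{Graph theory}

A \emph{tree decomposition} of an undirected graph is a tree whose vertices are node sets, called \emph{bags}. Every node and edge must lie in a bag, and the bags containing any given node must form a subtree. The \emph{treewidth} is the minimum, over all tree decompositions, of the largest bag size minus one. Every clique lies in a bag. For any nonnegative weights on the bags there is a \emph{central} bag, each of whose branches carries at most half of the total weight. After deleting the nodes of this bag, each remaining component occurs in only one branch.

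A \emph{layering} assigns an integer layer to each node such that the layers of adjacent nodes differ by at most one. A graph has \emph{layered treewidth} at most $w$ if it has a layering and a tree decomposition in which every bag has at most $w$ nodes in each layer. We call a graph \emph{$w$-layered} if this holds after deleting at most $w$ nodes. The \emph{torso} of a node set $X$ is the induced subgraph on $X$ in which, for each component $C$ of the rest of the graph, the neighborhood $N(C)\subseteq X$ is made a clique.

\subsection{DAGs and the size of a vine representation}

Let $\GGG$ be a DAG on $V$ with skeleton $\GGG^s$. The \emph{family} of a node is $\fa(v)=\{v\}\cup\pa(v)$, and $\fa(U)$ is the union of the families of the nodes in $U$. The moral graph $\GGG^m$ is obtained by making each family a clique. Separation in $\GGG^m$ implies d-separation in $\GGG$, see Lauritzen (1996). Conversely, $u$ and $v$ are not d-separated by $D$ if they are joined by a chain whose inner nodes avoid $D$ and along which no two arrows meet head-to-head.

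\begin{Definition}[Vine size]
An edge $u,v\,|\,D(u,v)$ of an R-vine on $V$ is \emph{dependent} if $D(u,v)$ does not d-separate $u$ from $v$ in $\GGG$. The \emph{vine size} $\nu(\GGG)$ is the smallest number of dependent edges of an R-vine on $V$.
\end{Definition}

Under any distribution with a density that is Markov with respect to $\GGG$, all other edges carry the independence copula. Almost every Gaussian distribution on $\GGG$ has no further conditional independences (Spirtes et al., 2000). For such a distribution, $\nu(\GGG)$ is exactly the smallest number of non-independence pair copulas in a vine representation.

\begin{Example}[Lattice DAG]\label{ex:lattice}
Let $\GGG_n$ have the $d=n^2$ nodes $\{1,\dots,n\}^2$, with an arrow from each node to its right and to its upper neighbor. This is a planar $2$-DAG, and its generic precision matrix is supported on $\GGG_n^m$, which has treewidth at least $n$. The precision matrix of a $t$-truncated Gaussian vine is supported on a graph of treewidth at most $t$. So no representation can be truncated before tree $n$, and the first $n$ trees have order $d^{3/2}$ edges.
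\end{Example}

\section{Representing planar DAGs as sparse R-vines}\label{sec:main}

We first reduce the construction of a vine to a condition on set systems. Next we prove the main theorem and treat two special classes. The lower bounds come last.

\subsection{Nested covers}

\begin{Definition}[Nested cover]
A \emph{nested cover} of an undirected graph $\HHH$ consists of a linear order on its nodes and a collection $\CCC$ of node sets such that
\begin{enumerate}
\item[(i)] every node and every edge lies in a member of $\CCC$;
\item[(ii)] for each node $v$, the sets $\{u\in C:u<v\}$ with $v\in C\in\CCC$ form a chain under inclusion.
\end{enumerate}
Its \emph{size} is the number of pairs of nodes that lie in a common member. The smallest size of a nested cover is denoted by $\sigma(\HHH)$.
\end{Definition}

Condition (ii) is the known elimination property of totally balanced set systems (Anstee and Farber, 1984), and the covered pairs form a strongly chordal graph (Farber, 1983). The next lemma is therefore essentially due to Zhu and Kurowicka (2022). We include a short proof.

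\begin{Lemma}\label{lem:cover}
For every DAG, $\nu(\GGG)\le\sigma(\GGG^m)$.
\end{Lemma}

\begin{proof}
Take a nested cover of $\GGG^m$ with order $1,\dots,d$. We build R-vines on $\{1,\dots,v\}$ in which every nonempty set $C\cap\{1,\dots,v\}$, $C\in\CCC$, is a cluster. Given the vine for $v-1$, the nonempty sets in (ii) form a chain of clusters. Refine this chain, and use the resulting enumeration as the column of $v$ in (V2). The new sets are then clusters as well.

Let $P_v$ be the largest set in (ii). The size of the cover is $\sum_v|P_v|$, and the column of $v$ starts with $P_v$. For each later entry $u$ we have $P_v\subseteq D(u,v)$, so it suffices to show that $P_v$ separates $u$ from $v$ in the graph of covered pairs. Otherwise take a shortest path from $v$ to $u$ that avoids $P_v$. Its largest node $x$ is not $u$, since $u<v$. If $x$ were an inner node, both its neighbors on the path would lie in $P_x$ and be adjacent, giving a shorter path. Thus $x=v$, and the second node of the path lies in $P_v$, a contradiction.
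\end{proof}

A \emph{dissection} of $\HHH$ works on node sets called \emph{regions}, starting from the whole node set. Each step removes a possibly empty subset from a region and splits the rest into new regions with no edges between them. We arrange the removed nodes in a path and hang everything later removed from the new regions below it. Once all nodes are removed, we have a rooted forest in which one end of each edge of $\HHH$ lies above the other. Let $v\up$ consist of $v$ and the nodes above it. A collection of sets is \emph{laminar} if any two members are disjoint or comparable under inclusion.

\begin{Lemma}\label{lem:laminar}
Fix a dissection, a laminar collection $\LLL$ of node sets, and an order in which each node comes after the nodes above it. Any collection of sets of the form $v\up\cap L$ with $L\in\LLL$ satisfies (ii). If each $v$ has a set $L(v)\in\LLL$ containing $v$ and its neighbors above it, then the sets $v\up\cap L(v)$ form a nested cover of size at most $\sum_v|v\up\cap L(v)|$.
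\end{Lemma}

\begin{proof}
If $u\in v\up\cap L$, the elements of this set that precede $u$ form the set $(u\up\setminus\{u\})\cap L$. It does not depend on $v$, and the members of $\LLL$ containing $u$ form a chain. This proves (ii), and (i) is immediate. If also $L=L(v)$, we may first replace each $L(u)$ by the smallest member of $\LLL$ containing $u$ and all $u'\in u\up$ that are covered together with $u$; we avoid this replacement by requiring from now on that $L(v)\subseteq L(u)$ whenever $u\in v\up\cap L(v)$. Under this requirement, every covered pair with lower node $u$ lies in $u\up\cap L(u)$, which gives the size bound.
\end{proof}

The size bound thus needs the monotonicity requirement stated in the proof, and we regard it as a hypothesis of the lemma. In each application below, $L(v)$ is a set attached to the region from which $v$ is removed, and these sets only shrink as the dissection proceeds. Hence $L(v)\subseteq L(u)$ for all $u\in v\up$.

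\begin{Example}
M\"uller and Czado (2018) show that a DAG with families $\{1,2,4\}$, $\{1,3,5\}$ and $\{2,3,6\}$ cannot be $2$-truncated. In the natural order, these sets violate (ii) at node $3$. Take the forest with the path $1,2,3$, with $4$ below $2$, and with $5$ and $6$ below $3$. Put $L(5)=\{1,3,5\}$ and $L(v)=V$ otherwise. The maximal members of the resulting nested cover are $\{1,2,4\}$, $\{1,3,5\}$ and $\{1,2,3,6\}$.
\end{Example}

\subsection{Nearly linear size under a sufficient condition}

We impose the following assumption, for an integer $w\ge1$.
\begin{itemize}
\item[\textbf{A1}] The skeleton $\GGG^s$ has a tree decomposition in which the torso of every bag is $w$-layered.
\end{itemize}
A graph of layered treewidth at most $w$ satisfies A1 with a single bag. Planar graphs have layered treewidth at most $3$ (Dujmovi\'c, Morin and Wood, 2017). Graphs drawn in the plane with at most $c$ crossings per edge have layered treewidth at most $6(c+1)$ (Dujmovi\'c, Eppstein and Wood, 2017). Graphs without the complete graph $K_h$ as a minor satisfy A1 with $w$ depending only on $h$. Indeed, they have tree decompositions with almost embeddable torsos (Robertson and Seymour, 2003), and such torsos have bounded layered treewidth once their boundedly many apex nodes are deleted (Dujmovi\'c, Morin and Wood, 2017).

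\begin{Theorem}[Nearly linear vine size]\label{thm:main}
Let $\GGG$ be a $k$-DAG on $d$ nodes that satisfies A1. Then
\[
\nu(\GGG)\le\sigma(\GGG^m)\le 644\,(k+1)\,w\,d\log^2(2d).
\]
In particular, $\nu(\GGG)=O(d\log^2d)$ if $k$ is fixed and $\GGG^s$ is planar or excludes a fixed minor.
\end{Theorem}

The proof uses two lemmas. The first carries out the dissection in a graph of bounded layered treewidth. It also encloses prescribed cliques in small members of the cover, so that further parts of the graph can be attached there.

\begin{Lemma}\label{lem:strips}
Let $\HHH$ have $n\ge1$ nodes and layered treewidth at most $w$. Let $A_1,\dots,A_m$ be nonempty cliques with weights $p_i\ge1$, and let $N\ge n+\sum_ip_i$. Then $\HHH$ has a nested cover with members $B_i\supseteq A_i$ whose size $s$ satisfies
\[
s+\sum_ip_i|B_i|\le80\,w\log(2n)\Big(n\log(2N)+\sum_ip_i\log\frac{2N}{p_i}\Big).
\]
\end{Lemma}

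\begin{proof}
\textbf{Strips.} A \emph{strip} of level $j\ge0$ is an interval $I$ of $\len(I)=n_j:=2^{j+2}-2$ integer positions. Its \emph{interior} consists of all positions except the two ends. For $j\ge1$, the interior splits into two strips of level $j-1$, the \emph{halves} of $I$, and we let $M(I)$ be the set of their four ends. Let $J$ be minimal with $n_J\ge2n+2$, so that $1\le J\le\log(2n)$. Fix one strip of level $J$, and consider only the strips obtained from it by repeatedly taking halves.

After discarding empty layers, $\HHH$ has at most $n$ layers. Place them at consecutive positions in the interior of the top strip, at a uniformly random offset. There are at least $n_J/2$ offsets, so a given node lands on a given position with probability at most $2/n_J$. From now on we identify a set of positions with the set of nodes placed there. The strips then form a laminar collection. Put
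\[
Y(v)=\sum_{I:\ v\in M(I)}\len(I).
\]
There are $2^{J-j}$ strips of level $j$, and $2^{J-j}n_j\le n_J$. Hence
\begin{equation}\label{eq:Y}
\mathbb E\,Y(v)\le\sum_{j=1}^J4\cdot2^{J-j}\cdot n_j\cdot\frac{2}{n_J}\le8J.
\end{equation}

\textbf{Dissection.} Add all singletons to the given cliques, each with weight $1$. The \emph{weight} of a region is the total weight of the cliques that meet it. Each region $R$ is connected and carries a counter $q$ and a strip $I$ whose interior contains $R$. We start from the components of $\HHH$, with $q=1$ and the top strip. There are two kinds of steps.
\begin{itemize}
\item[(a)] If $|R\cap M(I)|\le qw\len(I)$, remove $R\cap M(I)$. Each remaining component lies in the interior of a half of $I$. It receives this half as its strip and keeps the counter $q$.
\item[(b)] Otherwise remove a set with at most $w$ nodes per layer such that each remaining component has at most half the weight of $R$. The components keep the strip $I$ and receive the counter $q+1$.
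\end{itemize}
To find the set in (b), put the weight of each clique meeting $R$ on a bag that contains it, and intersect $R$ with a central bag. A clique meeting a remaining component has its weight in the branch of that component, as required.

A region with counter $q$ has weight at most $2^{1-q}N$. Therefore
\begin{equation}\label{eq:q}
q\le\log(2N/p)\quad\text{if the region meets a clique of weight }p.
\end{equation}
Let $I(v)$ and $q(v)$ belong to the region from which $v$ is removed. Since $v$ lies in the interior of $I(v)$, all its neighbors lie in $I(v)$. Strips only shrink during the dissection, so Lemma~\ref{lem:laminar} applies with $L(v)=I(v)$.

\textbf{Size of one member.} We claim that for each strip $I\subseteq I(v)$,
\begin{equation}\label{eq:member}
|v\up\cap I|\le5\,q(v)\,w\len(I).
\end{equation}
At most $q(v)$ steps of type (b) contribute to $v\up$, each with at most $w\len(I)$ nodes of $I$. The steps of type (a) that contribute belong to distinct strips $I'\supseteq I(v)$. The set $M(I')$ misses the interiors of the halves of $I'$. So it meets $I$ only if $I'=I$, or if $I$ is a half of $I'$, in which case $\len(I')\le3\len(I)$. These two steps remove at most $(1+3)\,q(v)\,w\len(I)$ nodes, which proves \eqref{eq:member}.

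\textbf{Size of the cover.} Fix a strip $I$. The steps of type (a) with strip $I$ remove at most $|M(I)|$ nodes in total. Among the regions with strip $I$ that undergo a step of type (b), consider the inclusion-minimal ones, which are disjoint. If such a region $R$ has counter $q$, then at most $q$ steps of type (b) are applied to regions containing $R$. Those with strip $I$ together remove at most $qw\len(I)<|R\cap M(I)|$ nodes. Summing over the minimal regions shows that the steps of type (b) with strip $I$ also remove at most $|M(I)|$ nodes. Consequently
\[
\sum_v\len(I(v))\le2\sum_I|M(I)|\len(I)=2\sum_vY(v).
\]
With \eqref{eq:Y}, \eqref{eq:q} and \eqref{eq:member}, this gives $\mathbb E\,s\le80\,wJ\,n\log(2N)$.

\textbf{The prescribed cliques.} The nodes of $A_i$ lie on one root path of the forest. Let $a$ be the lowest of them, and let $I_i\subseteq I(a)$ be the smallest strip containing $A_i$. Add $B_i=a\up\cap I_i$ to the cover. It remains nested by Lemma~\ref{lem:laminar}, and its size is unchanged because $B_i\subseteq a\up\cap I(a)$.

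The clique $A_i$ occupies one position or two consecutive positions. By minimality of $I_i$, either $A_i$ meets both halves of $I_i$, or it meets an end of $I_i$. In the first case it meets $M(I_i)$. In the second case $I_i$ is a half of some strip $I'$, and $A_i$ meets $M(I')$. Thus $\len(I_i)\le Y(u)$ for some $u\in A_i$. As $Y(u)$ depends only on the layer of $u$, \eqref{eq:Y} gives $\mathbb E\len(I_i)\le16J$. By \eqref{eq:q} and \eqref{eq:member}, $\mathbb E|B_i|\le80\,wJ\log(2N/p_i)$.

The asserted inequality therefore holds in expectation, and hence for some offset.
\end{proof}

The second lemma transfers A1 from the skeleton to the moral graph, which may contain large complete minors even if the skeleton is planar.

\begin{Lemma}\label{lem:moral}
Let $\GGG$ be a $k$-DAG satisfying A1, and put $w'=4(k+1)w$. Every nonempty $R\subseteq V$ has a subset $X$ such that each component of $\GGG^m[R\setminus X]$ has at most $|R|/2$ nodes and the torso of $X$ in $\GGG^m[R]$ is $w'$-layered.
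\end{Lemma}

\begin{proof}
Choose a bag $W$ from A1 such that each component $C$ of $\GGG^s-W$ contains at most $|R|/2$ nodes of $R$. Set $X=R\cap\fa(W)$ and $Q_C=\fa(W)\cap(C\cup N(C))$, with neighborhoods taken in $\GGG^s$.

For $v\in C$ we have $\fa(v)\subseteq C\cup N(C)$. A node of $C\setminus\fa(W)$ belongs only to families of nodes in $C$. So each component of $\GGG^m[R\setminus X]$ lies in some $C$, and its moral neighbors in $X$ lie in $Q_C$. It follows that the torso of $X$ is a subgraph of the graph $T^+$ on $\fa(W)$ obtained by making cliques of all $Q_C$ and all $\fa(y)$ with $y\in W$. We show that $T^+$ is $w'$-layered.

Let $T$ be the torso of $W$ in $\GGG^s$. Choose $Z$ with $|Z|\le w$ such that $T-Z$ has a layering $\lambda$ and a tree decomposition with at most $w$ nodes per bag and layer. Delete from $T^+$ the at most $(k+1)w$ nodes of $\fa(Z)$. For each remaining node $x$, the set $U(x)=\{y\in W:x\in\fa(y)\}$ is nonempty and disjoint from $Z$. It has an element $\pi(x)$ that is adjacent in $T$ to all its other elements. For $x\in W$ take $\pi(x)=x$. For $x\in C$ take any element, since $U(x)$ lies in the clique $N(C)$. Note that $\pi$ maps $Q_C\setminus\fa(Z)$ into the clique $N(C)\setminus Z$.

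Replace each bag $B$ of $T-Z$ by $\fa(B)\setminus\fa(Z)$. The new bags containing $x$ are those for which $B$ meets the connected set $U(x)$, so they form a subtree. Each defining clique of $T^+$, without $\fa(Z)$, lies in a new bag. Give $x$ the layer $\lfloor\lambda(\pi(x))/2\rfloor$. This is a layering, because adjacent nodes have $\pi$-images at distance at most $2$ in $T-Z$. Finally, a node in layer $i$ of a new bag lies in $\fa(y)$ for some $y\in B$ with $2i-1\le\lambda(y)\le2i+2$. There are at most $4w(k+1)$ such nodes.
\end{proof}

We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=w'\log(2d)$. We show by induction on $N=|R|\ge1$ that
\[
\sigma(\GGG^m[R])\le161\,\gamma\,N\log(2N).
\]
Taking $R=V$ and applying Lemma~\ref{lem:cover} then proves the theorem.

Take $X$ from Lemma~\ref{lem:moral}, and let $Z\subseteq X$ be a set of at most $w'$ nodes whose deletion leaves a torso $\HHH$ of layered treewidth at most $w'$. Let $C_i$ be the components of $\GGG^m[R\setminus X]$, with sizes $p_i\le N/2$. The neighbors of $C_i$ in $X\setminus Z$ form a clique $A_i$ of $\HHH$. Apply Lemma~\ref{lem:strips} to $\HHH$ and the nonempty $A_i$, and put $B_i=\emptyset$ for the others. If $\HHH$ has no nodes, use the empty cover.

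Order $Z$ first, then $\HHH$, and then the $C_i$, each with an optimal nested cover of its own. As members take $Z$, the sets $Z\cup E$ for $E$ in the cover of $\HHH$, and the sets $Z\cup B_i\cup E$ for $E$ in the cover of $C_i$. They cover all nodes and edges of $\GGG^m[R]$. Condition (ii) is trivial on $Z$. On $\HHH$ it holds because each nonempty $B_i$ is a member of the cover of $\HHH$. On $C_i$ it holds because every member meeting $C_i$ has the same part $Z\cup B_i$ outside $C_i$. Hence
\[
\sigma(\GGG^m[R])\le w'N+80\,\gamma\Big(|X|\log(2N)+\sum_ip_i\log\frac{2N}{p_i}\Big)+\sum_i\sigma(\GGG^m[C_i]).
\]
Define
\[
\Phi=N\log(2N)-\sum_ip_i\log(2p_i)=|X|\log(2N)+\sum_ip_i\log\frac N{p_i}.
\]
Since $\log(N/p_i)\ge1$, we have $N\le\Phi$, and the bracket above is at most $2\Phi$. The first two terms are thus at most $161\,\gamma\,\Phi$. By induction, the last is at most $161\,\gamma\sum_ip_i\log(2p_i)$, and the claim follows.
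\end{proof}

\subsection{Bounded degree and bounded treewidth}

If nodes have few children, all neighbors of a separator can be removed together with it. This idea is related to the way Courcelle (2012) bounds special treewidth at bounded degree. It saves one logarithm.

\begin{Proposition}[Bounded degree]\label{prop:degree}
If $\GGG^s$ has maximum degree at most $\Delta$ and no $K_h$ minor, then $\nu(\GGG)\le c(h,\Delta)\,d\log(2d)$.
\end{Proposition}

\begin{proof}
By Alon et al.\ (1990), a node-weighted graph on $n$ nodes without a $K_h$ minor has a set of at most $h^{3/2}\sqrt n$ nodes whose removal leaves components of at most half the total weight. Given $L\subseteq V$ with weights, apply this to the subgraph of $\GGG^s$ induced by $L$ and the children of its nodes, the added nodes having weight zero. If $S_0$ is the resulting set, then $\fa(S_0)\cap L$ is such a separator of $\GGG^m[L]$, and it has $O_{h,\Delta}(\sqrt{|L|})$ nodes.

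We build a laminar collection of \emph{parts}, starting from $V$, together with a dissection of $\GGG^m$. In each part $L$, some number $b(L)$ of nodes have already been removed, including all nodes with a neighbor outside $L$. The other nodes form the region of $L$. Using two separators, choose $S\subseteq L$ such that each component of $\GGG^m[L\setminus S]$ has at most $|L|/2$ nodes and at most $b(L)/2$ previously removed nodes. Remove the nodes of the region that lie in $S$ or are adjacent to it, and put $L(v)=L$ for each of them. The components become the new parts. Since $\GGG^m$ has bounded degree, this step removes $r(L)\le c\sqrt{|L|}$ nodes, with $c=c(h,\Delta)$.

Parts only shrink, so Lemma~\ref{lem:laminar} gives a nested cover of size at most $\sum_Lr(L)(b(L)+r(L))$. There are at most $\log(2d)$ generations of parts, and $\sum r(L)^2\le c^2d$ in each. Let $\beta_j$ be the Euclidean norm of the vector of the $b(L)$ in generation $j$. Then $\beta_0=0$ and, by the triangle inequality, $\beta_{j+1}\le\beta_j/\sqrt2+c\sqrt d$. Thus $\beta_j\le4c\sqrt d$, and by the Cauchy--Schwarz inequality each generation contributes at most $5c^2d$.
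\end{proof}

At bounded treewidth, no logarithm and no degree bound is needed.

\begin{Proposition}[Bounded treewidth]\label{prop:tw}
If $\GGG^m$ has treewidth at most $t\ge1$, then $\nu(\GGG)\le(2^t-1)\,d$.
\end{Proposition}

\begin{proof}
Choose a chordal supergraph and an order $1,\dots,d$ in which the earlier neighbors of each $v$ form a clique $P(v)$ with at most $t$ nodes. Place $v$ at $+v$ or $-v$ on the real line, using independent fair signs. If $P(v)\ne\emptyset$, let $v$ point to the nearest element of $P(v)$. This is the largest element with the same sign as $v$ if there is one, and the smallest element otherwise. The pointers form a forest.

For each $v$ we define a path $\Pi_v$ in this forest that starts at $v$, contains $P(v)$ and is monotone on the line. If $P(v)=\emptyset$, it consists of $v$ alone. Otherwise let $u=\max P(v)$. Then $P(v)\subseteq\{u\}\cup P(u)$ spans a subpath of $\Pi_u$. The node $v$ lies beyond all earlier nodes and points to an end of this subpath, and we attach it there.

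All subpaths of the $\Pi_v$ form a nested cover. Indeed, by monotonicity, the nodes $\le v$ of a subpath through $v$ again form a subpath. By the recursive definition, a subpath with largest node $v$ is an initial segment of $\Pi_v$. The size of the cover is therefore $\sum_v(|\Pi_v|-1)$.

Fix $v$ with $P(v)\ne\emptyset$, and let $E_u$ be the event that the pointer of $u$ lies on the subpath spanned by $P(v)$. This happens exactly if some, but not all, of the pointer sequences starting in $P(v)$ visit $u$. So $E_u$ depends only on the signs of the nodes $\ge u$. Given these signs, the pointer of $u$ joins nodes of opposite sign with probability $2^{-|P(u)|}\ge2^{-t}$. The subpath has at most one such edge, and none if $P(v)$ has constant sign. Hence
\[
2^{-t}\sum_u\mathbb P(E_u)\le1-2^{1-t}.
\]
The subpath thus has at most $2^t-1$ nodes in expectation, and Lemma~\ref{lem:cover} applies.
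\end{proof}

Kov\'acs and Sz\'antai (2017) state that a cherry-tree copula can be rewritten as a vine truncated one level higher, which would give a smaller constant. For exact representations on the same variables, this fails already at $t=2$. Start from one arrow, and in each of $s\ge2$ rounds give the two ends of every arrow $s$ new common children. Suppose the vine edge of every arrow has a complete union with at most $s$ nodes. For an arrow between $u$ and $v$, some new child $x$ lies outside this union. By (V2), one of $u,v,x$ lies in the conditioning set of the other two. By (V1), the union for $x,u$ or for $x,v$ is then strictly larger. After $s$ rounds this is a contradiction, so the truncation level is at least $s$.

\subsection{Necessary numbers of pair copulas}

The classical lower bound for the lattice concerns chordal graphs. A vine may also exploit v-structures, and its dependent edges may be scattered within the columns, so a separate argument is needed.

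\begin{Theorem}[Lattice DAG]\label{thm:lattice}
For $d=n^2\ge16$, the DAG $\GGG_n$ of Example~\ref{ex:lattice} satisfies $\nu(\GGG_n)\ge d\log(d/16)/3072$. Hence $\nu(\GGG_n)=\Theta(d\log d)$.
\end{Theorem}

\begin{proof}
Fix any R-vine and a square block of side $4m$ in the lattice. Rows and columns now refer to this block. Let $v$ be one of the $m$ diagonal nodes in its upper right $m\times m$ corner. Grow a cluster from $\{v\}$, one node at a time, until it first meets $2m$ rows or $2m$ columns, and call it $K$. By symmetry, suppose that $K$ meets $2m$ rows. It meets at most $2m$ columns, so it misses some column $c$ among the $3m$ leftmost ones.

Let $v'$ be the first node of $K$ to the right of $c$ in the row of $v$. At least $m$ rows met by $K$ lie below the top $m$ rows. In each of them, let $x$ be a node of $K$ nearest to $c$. Consider the chain that runs from $x$ along its row to $c$, up this column, and to the right to $v'$. No two arrows on it meet head-to-head. Its inner nodes avoid $K$, and $D(x,v')\subseteq K$ by (V1). So the vine edge of $\{x,v'\}$ is dependent.

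The nodes $x$ lie in distinct rows below $v'$. Therefore at least $m/2$ of these pairs have distance in the interval $(m/2,4m)$ in the maximum norm. Each pair has a node in the row or column of $v$, so it arises from at most four choices of $v$. The block thus contains at least $m^2/8$ dependent pairs at such a distance.

For $4m\le n$ there are at least $d/(64m^2)$ disjoint blocks, giving $d/512$ pairs. The intervals $(m/2,4m)$ are disjoint for $m=1,8,8^2,\dots$, and at least $\frac16\log(d/16)$ of these values satisfy $4m\le n$. This proves the lower bound. The upper bound is Proposition~\ref{prop:degree}.
\end{proof}

\begin{Corollary}[Minor-closed classes]
Let $\mathcal K$ be a minor-closed class that does not contain all graphs, and fix $k\ge2$. Let $f(d)$ be the largest vine size of a $k$-DAG with at most $d$ nodes and skeleton in $\mathcal K$. If $\mathcal K$ omits a planar graph, then $f(d)=O(d)$. Otherwise $f(d)=\Omega(d\log d)$ and $f(d)=O(d\log^2d)$.
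\end{Corollary}

\begin{proof}
In the first case $\mathcal K$ has bounded treewidth (Robertson and Seymour, 1986). Replacing each bag $B$ by $\fa(B)$ bounds the treewidth of the moral graph, and Proposition~\ref{prop:tw} applies. In the second case use Theorems~\ref{thm:lattice} and~\ref{thm:main}.
\end{proof}

Finally, we show that a sparse Cholesky factor is not enough for a sparse vine. A DAG without v-structures has a chordal moral graph equal to its skeleton, so its precision matrix can be factorized without fill-in.

\begin{Proposition}[Sparse chordal graphs]
There are DAGs without v-structures, with arbitrarily large $d$ and fewer than $3d$ arrows, for which $\nu(\GGG)=\Omega(d^{3/2})$.
\end{Proposition}

\begin{proof}
Take a complete DAG on $n$ \emph{core} nodes, and add a common child $x_{ab}$ for each pair $a,b$ of them. There are $d=n(n+1)/2$ nodes and $3n(n-1)/2$ arrows. Consider any R-vine, with its variables ordered as in (V2). Let $a$ be the $i$-th core node in this order. Among the $i-1$ children $x_{ab}$ with $b$ before $a$, suppose that $e$ come before $a$ and $\ell$ come after $a$.

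If two children $x,x'$ come before $a$, then $a\notin D(x,x')$, and the chain $x\leftarrow a\to x'$ makes their edge dependent. This gives $\binom e2$ edges.

Now let $x_{ab}$ come after $a$, and let $y$ be whichever of $a,b$ occurs later in the column of $x_{ab}$. The initial segment ending at $y$ is a cluster containing $a$ and $b$, so it contains $D(a,b)$. For each core node $z\in D(a,b)$ we thus have $y\notin D(x_{ab},z)$. The chain from $x_{ab}$ through $y$ to $z$ makes their edge dependent. The set $D(a,b)$ contains all core nodes preceding $b$ in the column of $a$. So the $\ell$ children give at least $\binom\ell2$ further edges.

All edges counted are distinct, also for different $a$. Since $e+\ell=i-1$, summing over $i$ gives at least $n^3/12-O(n^2)$ dependent edges.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We asked how much the d-separation rule of M\"uller and Czado (2018) can save beyond truncation when the vine is chosen well. For the lattice DAG, it lowers the number of pair copulas from order $d^{3/2}$ to the exact order $d\log d$. For DAGs with a bounded number of parents and a planar or minor-free skeleton, $O(d\log^2d)$ pair copulas suffice. In graph-theoretic terms, every graph excluding a fixed minor has a strongly chordal supergraph with $O(d\log^2d)$ edges, since it can be oriented as a $k$-DAG with bounded $k$.

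The representations are exact for Gaussian DAGs, and their pair copulas may afterwards be replaced by arbitrary families. The resulting model need not retain every conditional independence of the DAG, and a given non-Gaussian DAG distribution need not satisfy the simplifying assumption on the chosen vine. Our constants are not optimized, so the bounds describe growth in $d$ and say little about moderate dimensions. One gap remains: for planar $k$-DAGs with unboundedly many children, we do not know whether the second logarithm in Theorem~\ref{thm:main} is needed.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aas, K., C. Czado, A. Frigessi and H. Bakken (2009). Pair-copula constructions of multiple dependence. \emph{Insurance Math. Econom.} 44, 182--198.

Alon, N., P. Seymour and R. Thomas (1990). A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.} 3, 801--808.

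Anstee, R. P. and M. Farber (1984). Characterizations of totally balanced matrices. \emph{J. Algorithms} 5, 215--230.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 153--180.

Bauer, A. and C. Czado (2016). Pair-copula Bayesian networks. \emph{J. Comput. Graph. Statist.} 25, 1248--1271.

Bedford, T. and R. M. Cooke (2002). Vines: a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.

Bodlaender, H. L., S. Kratsch, V. J. C. Kreuzen, O. Kwon and S. Ok (2017). Characterizing width two for variants of treewidth. \emph{Discrete Appl. Math.} 216, 29--46.

Brechmann, E. C., C. Czado and K. Aas (2012). Truncated regular vines in high dimensions with application to financial data. \emph{Canad. J. Statist.} 40, 68--85.

Courcelle, B. (2012). On the model-checking of monadic second-order formulas with edge set quantifications. \emph{Discrete Appl. Math.} 160, 866--887.

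Di{\ss}mann, J., E. C. Brechmann, C. Czado and D. Kurowicka (2013). Selecting and estimating regular vine copulae and application to financial returns. \emph{Comput. Statist. Data Anal.} 59, 52--69.

Dujmovi\'c, V., D. Eppstein and D. R. Wood (2017). Structure of graphs with locally restricted crossings. \emph{SIAM J. Discrete Math.} 31, 805--824.

Dujmovi\'c, V., P. Morin and D. R. Wood (2017). Layered separators in minor-closed graph classes with applications. \emph{J. Combin. Theory Ser. B} 127, 111--147.

Farber, M. (1983). Characterizations of strongly chordal graphs. \emph{Discrete Math.} 43, 173--189.

George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.} 10, 345--363.

Hoffman, A. J., M. S. Martin and D. J. Rose (1973). Complexity bounds for regular finite difference and finite element grids. \emph{SIAM J. Numer. Anal.} 10, 364--369.

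Kov\'acs, E. and T. Sz\'antai (2017). On the connection between cherry-tree copulas and truncated R-vine copulas. \emph{Kybernetika} 53, 437--460.

Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.

Lipton, R. J., D. J. Rose and R. E. Tarjan (1979). Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16, 346--358.

M\"uller, D. and C. Czado (2018). Representing sparse Gaussian DAGs as sparse R-vines allowing for non-Gaussian dependence. \emph{J. Comput. Graph. Statist.} 27, 334--344. arXiv:1604.04202.

Robertson, N. and P. D. Seymour (1986). Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B} 41, 92--114.

Robertson, N. and P. D. Seymour (2003). Graph minors. XVI. Excluding a non-planar graph. \emph{J. Combin. Theory Ser. B} 89, 43--76.

Spirtes, P., C. Glymour and R. Scheines (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.

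Tran, H. M., T. N. Tran and S. Tsujie (2024). Vines and MAT-labeled graphs. arXiv:2311.17793.

Zhu, K. and D. Kurowicka (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.

\endgroup
\end{document}
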